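# Every Learnable Goal Is a Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

The reward hypothesis says that any goal can be cast as the maximization of cumulative reward. It has counterexamples, and the known positive results rest on axioms about how a goal treats time. We show that learnability can replace those axioms. Let a goal be the expectation of any bounded measurable score of an infinite trajectory. We prove that a goal is PAC-learnable in finite environments, by any algorithm, if and only if discounted reward expresses it uniformly over environments of each size. Equivalently, for every ε, a finite reward machine built without knowledge of the transitions makes all reward-maximizing policies ε-optimal. One explicit history-dependent reward serves for all environments, and its effective horizon is polynomial exactly when the goal's sample complexity is. We then prove that a goal for which finite-memory policies suffice is learnable in the limit if and only if average reward expresses it. Finally, we extend the PAC characterization beyond expected utility.

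## 1 Introduction

What does reinforcement learning (RL) give up by insisting on reward? According to the reward hypothesis [19], nothing. Abel et al. [1] made the question precise and found tasks that no Markov reward captures. They left open what happens when reward may depend on history, when the designer does not know the environment, and when the agent has to learn.

These cases hold further obstacles. Even "eventually reach the target" cannot be conveyed by a history-dependent discounted reward when the transitions are unknown [3]. But that goal also admits no PAC learning algorithm [3, 21]. We prove that the two failures always coincide. The argument has three parts.

**1. An Account of Goals.** A goal assigns a bounded score to each infinite trajectory, and a policy is judged by its expected score. We assume no continuity, stationarity, discounting or additivity. Temporal logic, long-run averages and discounted sums are special cases.

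**2. Learning and Expression.** We ask two questions about a goal. Can some algorithm, which knows the goal and need not use reward, learn to achieve it? And can a designer who does not know the transitions express it as a reward?

**3. Main Results.** The two questions have the same answer. The PAC-learnable goals are those that discounted reward expresses uniformly (Theorem 4.1), and polynomial sample complexity corresponds to polynomial effective horizon (Theorem 4.2). This answers, for sample complexity, the question of Yang, Littman and Carbin [22] of when an objective is PAC-learnable. Among goals for which finite memory suffices, those learnable in the limit are those that average reward expresses (Theorem 4.5). For goals outside expected utility, the PAC characterization holds with a reward on several independent runs (Theorem 4.6).

In this setting, then, a richer language for goals may be more convenient than reward, but every goal it adds is one that no agent can learn.

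## 2 Background

Fix a finite set $\mathcal C$ of *labels*, the events that a goal may refer to, and let $c=|\mathcal C|$. A *frame* consists of a finite state set $\mathcal S$, a finite nonempty action set for each state, a start state $s_0$, and a label $\ell(s,a)\in\mathcal C$ for each state–action pair. Its *size* is the number of such pairs.

An *environment* $E$, or controlled Markov process (CMP), is a frame together with a transition function $T$. We write $E_T$ when the frame is understood. The transition functions of a frame form a compact space under
$$\|T-T'\|=\max_{s,a}\mathrm{TV}\big(T(\cdot\mid s,a),\,T'(\cdot\mid s,a)\big).$$

At step $t=1,2,\dots$ the agent sees the state $s$ and chooses an action $a$. The label $x_t=\ell(s,a)$ is emitted, and the next state is drawn from $T(\cdot\mid s,a)$. A *policy* may randomize and use the whole history. It induces a law $P_E^\pi$ on $\mathcal C^\omega$. A *controller* is a policy with finitely many memory states and rational probabilities. A *chain* is an environment with one action per state. The law of a controller is a finite mixture of laws of chains.

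### 2.1 Other Perspectives on Reward and Learnability

**Limits of Markov Reward.** Abel et al. [1] exhibit sets of acceptable policies, policy orders and trajectory orders that no Markov reward realizes. Skalse and Abate [18] add multi-objective, risk-sensitive and modal tasks.

**Axioms.** Building on [15, 16], Bowling et al. [4] characterize Markov reward by the von Neumann–Morgenstern axioms and a temporal axiom. Their preferences are over finite histories, and they assume that preferences over policies are determined by these. Abel and Ho [2] list the choice of such bridging assumptions as an open question. We start from infinite trajectories and derive a bridge to finite histories from learnability.

**Learnable Objectives.** A formula of linear temporal logic is PAC-learnable exactly when it is decided within a bounded horizon [21]. Uniform continuity of the score is sufficient for PAC-learnability [22]. That is the closest earlier result, and we use its model of environment-generic objectives. Mortensen and Talebi [12] classify learnability within a family of recursive risk measures. Sensitivity to small transition errors is identified as an obstacle in [3, 11]. We know of no earlier necessary and sufficient condition for general objectives.

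**Translations to Reward.** Alur et al. [3] formalize translations of specifications into reward machines [20] and rule out a discounted translation for reachability. Le et al. [10] translate ω-regular goals into average reward and deduce that they are learnable in the limit. These works pass from reward to learning for particular families of goals. Our main contribution is the opposite direction, for all goals.

**Borrowed Tools.** Reading a discount as a stopping probability goes back to Shapley [17]. The optimistic reward below is the quantity that defines the safety closure of a quantitative property [7]. We also use Le Cam's two-point method, the exploration argument of Kearns and Singh [8], the topological view of consistent testing [5, 6], and a convexity argument in the style of Mazur's lemma and of Odell and Rosenthal [14].

## 3 An Account of Goals, Learning, and Expression

We borrow two characters from [1]. Alice has a goal, and Bob is the agent who should pursue it. Both know the frame. Neither is told $T$.

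### 3.1 What Is a Learnable Goal?

**Definition 3.1.** A *goal* is a Borel function $f:\mathcal C^\omega\to[0,1]$. We write $J^\pi(E)=\mathbb E_E^\pi[f]$ and $J^*(E)=\sup_\pi J^\pi(E)$. A policy is *ε-optimal* if $J^\pi(E)\ge J^*(E)-\epsilon$.

In each environment a goal induces a policy order and a set of acceptable policies, as in [1].

A *learner* knows $f$ and the frame. It adaptively draws next states from pairs $(s,a)$ of its choice and outputs a policy. Its computation is unrestricted.

**Definition 3.2.** A goal is *PAC-learnable* if, for every frame and all $\epsilon,\delta>0$, some learner with a bounded number of samples outputs an ε-optimal policy with probability at least $1-\delta$, whatever $T$ is. Its *sample complexity* $N(n,\epsilon)\ge1$ is the least number of samples that suffices for all frames of size at most $n$ when $\delta=1/4$.

A goal is *learnable in the limit* if, for every frame and $\epsilon>0$, some learner outputs a policy after each sample and, for every $T$, the probability that this policy is ε-optimal tends to one.

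Free choice of $(s,a)$ strengthens our necessity results. The learners we construct only act in the environment and reset to $s_0$.

### 3.2 When Does Reward Express a Goal?

A *reward* is a function $r$ from nonempty finite label strings to $[0,1]$. It does not depend on the environment. Its normalized discounted values are
$$V^\pi_{r,\gamma}(E)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbb E^\pi_E[r(x_{1:t})],\qquad V^*_{r,\gamma}(E)=\sup_\pi V^\pi_{r,\gamma}(E).$$

**Definition 3.3.** A reward $r$ *expresses* $f$ if $V^*_{r,\gamma}(E)\to J^*(E)$ as $\gamma\to1$, for every environment $E$. Its *effective horizon* $h_r(n,\epsilon)$ is the least integer $h\ge2$ such that
$$|V^*_{r,\gamma}(E)-J^*(E)|\le\epsilon$$
for all $\gamma\in[1-1/h,1)$ and all $E$ of size at most $n$. The reward expresses $f$ *uniformly* if $h_r$ is always finite.

Applied to chains, the definition gives $V^\pi_{r,\gamma}(E)\to J^\pi(E)$ for every controller. By the Hardy–Littlewood Tauberian theorem, this limit is the controller's long-run average reward. Thus one reward realizes Alice's order on controllers exactly, in every environment. Under uniform expression, Alice can also fix a discount knowing only the size and the accuracy.

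Our second notion concerns behavior. A *reward machine* is a finite deterministic automaton that reads state–action pairs and pays a real number depending on its own state and the current pair. This is a Markov reward on the product of the CMP and the automaton.

**Definition 3.4.** A reward machine and a discount $\gamma\in(0,1)$ *ε-convey* $f$ on a frame if, for every $T$, every policy that maximizes the expected discounted return is ε-optimal for $f$.

**Recap.** Environments are finite, goals are expected scores (until Section 4.4), reward may use history, and we count samples rather than computation. Table 1 summarizes the results.

| Learning guarantee | Reward | $J^*$ as a function of $T$ |
|---|---|---|
| PAC, polynomially many samples | discounted, polynomial horizon | polynomial modulus of continuity |
| PAC | discounted, uniform | continuous |
| in the limit | average | pointwise limit of continuous functions |

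*Table 1: The entries of each row are equivalent. The last row is for goals for which controllers suffice.*

## 4 Analysis: Learnability Is Expressivity

All proofs are in Appendix B. Throughout, $0<\epsilon<1$.

### 4.1 PAC Learning and Discounted Reward

The *optimistic reward* of a goal is the best score that the labels so far leave possible:
$$\bar f(x)=\sup_{w\in\mathcal C^\omega}f(xw).$$

**Theorem 4.1.** *For every goal $f$, the following are equivalent.*

- (a) *$f$ is PAC-learnable.*
- (b) *Some reward expresses $f$ uniformly.*
- (c) *The optimistic reward expresses $f$ uniformly.*
- (d) *For every frame and every ε, some reward machine and discount ε-convey $f$.*
- (e) *On every frame, $T\mapsto J^*(E_T)$ is continuous.*

To see where the discount comes from, alter an environment so that after each step, with a tiny probability $\eta$, Bob gains complete control of all future labels. The optimal value of the goal in the altered environment is exactly the optimal value of $\bar f$ in the original one, discounted by $\gamma=1-\eta$. A learner with far fewer than $1/\eta$ samples cannot tell the two environments apart. Yet it must do well when offered a choice between them, so their optimal values are close.

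This argument ties the horizon to the number of samples.

**Theorem 4.2.** *For every goal,*
$$h_{\bar f}(n,\epsilon)\le 3N(4n+4c,\ \epsilon/2).$$
*Conversely, suppose some reward $r$ has $h_r(n,\epsilon)$ bounded by a polynomial in $n$ and $1/\epsilon$. Then $f$ is PAC-learnable from $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ steps with resets.*

### 4.2 A Constructive Translation: Goal to Reward

Fix a default action in each state. Let $\Pi_H$ be the set of policies that take only default actions after step $H$. The *truncation* of $\pi$ follows $\pi$ for $H$ steps and then takes default actions.

> **Algorithm 1: Reward design for a PAC-learnable goal**
>
> **Input:** $f$, a frame of size $n$, and $\epsilon$.
>
> 1. Set $H=\lceil 3N(8n,\epsilon/2)\ln(1/\epsilon)\rceil$ and $G=\max\{H,\ 3N(4(H+n+c),\epsilon/2)\}$.
> 2. Let the machine record the labels until step $G$ and then enter an absorbing state.
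> 3. At step $G$, pay $\bar f(x_{1:G})$.
> 4. At each step after $H$, charge $2$ for a non-default action.

**Proposition 4.3.** *The machine of Algorithm 1 $4\epsilon$-conveys $f$ with any discount. With $\gamma=1-1/G$, if a policy's expected discounted return is within $\alpha$ of the maximum, then its truncation is $(4\epsilon+3\alpha)$-optimal.*

So every PAC-learnable goal reduces to approximately maximizing a discounted Markov reward in a finite CMP that Bob can simulate. Such a goal is also a cumulative sum in the literal sense.

**Corollary 4.4.** *If $f$ is PAC-learnable, then under every controller in every environment, almost surely,*
$$f(x)=\sup f-\sum_{t\ge1}\big(\bar f(x_{1:t-1})-\bar f(x_{1:t})\big).$$
*Each term of the sum is a nonnegative cost that is known at step $t$.*

### 4.3 Learning in the Limit and Average Reward

Many goals are PAC-learnable only given a bound on some parameter, such as the inverse of the least positive transition probability. Running such a learner with growing guesses of the bound learns the goal in the limit. This weaker guarantee also forces a reward to exist.

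Say that *controllers suffice* for $f$ if their values approach $J^*(E)$ in every $E$. This is automatic when $f$ is learnable by algorithms that output controllers.

**Theorem 4.5.** *Let $f$ be a goal for which controllers suffice. The following are equivalent.*

- (a) *$f$ is learnable in the limit.*
- (b) *Some reward expresses $f$.*
- (c) *On every frame, $T\mapsto J^*(E_T)$ is a pointwise limit of continuous functions.*

*For an arbitrary goal, each of* (a) *and* (b) *implies* (c), *and* (c) *yields a single reward with $\mathbb E_E^\pi[r(x_{1:t})]\to J^\pi(E)$ for every environment and every controller.*

The optimistic reward can fail here, since for reachability it is constant. The difficulty is that a learner pools many runs, while a reward sees only one. We bridge the gap with a separation argument.

### 4.4 Beyond Expected Utility

A *distributional goal* is a function $F$ from laws on $\mathcal C^\omega$ to $[0,1]$ that is Lipschitz in total variation. We set $J^\pi(E)=F(P_E^\pi)$. Examples are the conditional value-at-risk of a bounded score and the minimum of several expected scores. Expected reward on one run is affine in the law, so it cannot represent these goals. For the next theorem, a frame may have a known start distribution in place of $s_0$.

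**Theorem 4.6.** *A distributional goal is PAC-learnable if and only if, for every frame and every ε, there are integers $H,G,k$ and a function $R:(\mathcal C^G)^k\to\mathbb R$ such that, for every $T$:*

1. *$\Pi_H$ contains an ε-optimal policy, and*
2. *for every $\pi\in\Pi_H$, the expectation of $R$ on $k$ independent runs of $\pi$ is within ε of $J^\pi(E_T)$.*

## 5 Examples

**A Learnable Goal That Is Not Continuous.** One might expect the sufficient condition of [22] to be necessary, at least up to trajectories that finite chains never produce. It is not.

**Proposition 5.1.** *Let $\mathcal C=\{0,1,2\}$. Let $f(x)=0$ if $x$ begins with $0^k1^k2$ for some $k\ge1$, and $f(x)=1$ otherwise. Then $h_{\bar f}(n,\epsilon)=O(n/\epsilon^2)$, so $f$ has polynomial sample complexity. Every reward $r$ has $h_r(n,1/4)=\Omega(n)$.*

The words $0^k1^k2^\omega$ score zero and converge to $0^\omega$, which scores one. Each is produced by a finite chain. So this is a discontinuous safety goal with no bounded horizon, and it is still learnable. It also shows that the discount in Definition 3.3 must be allowed to depend on the size of the environment.

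**Goals That Need Average Reward.** Consider "eventually emit 1" in a chain that emits 0 until it escapes, at rate $p$, to a state that emits 1. The value is $\mathbf 1[p>0]$, so all five conditions of Theorem 4.1 fail. However, ω-regular goals are learnable in the limit [10] and have optimal controllers. By Theorem 4.5, each is expressed by one reward that reads only labels. That reward cannot always be finite-state [3, Theorem 3].

**A Goal That No Reward Expresses.** Following Cover [5], let $f=1$ when the frequency of label 1 converges to a rational number, and $f=0$ otherwise. On a chain that tosses a coin of bias $p$, the value is $\mathbf 1[p\in\mathbb Q]$. This function is nowhere continuous, so by Baire's theorem it is not a pointwise limit of continuous functions. By Theorem 4.5, no reward expresses this goal, and it is not learnable in the limit.

## 6 Conclusion

For expected scores in finite environments, discounted reward captures exactly the goals that can be learned from a bounded number of samples. When finite memory suffices, average reward captures exactly those that can be learned in the limit. Neither statement needs an axiom about time. The discount arises because a learner cannot detect events that are rare relative to its sample size.

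Two questions remain. Our equivalences concern samples, and we do not know their computational counterpart. Also, the learner built for Theorem 4.5 depends on ε, and we have not characterized the goals for which a single learner drives the error to zero.

## A Anticipated Questions

*(Q1) Is history-dependent reward not trivially universal?*

A: It is on finite trajectories, where one can pay the increments of the utility [4]. An infinite trajectory has no last step at which to settle the account, and Section 5 shows that universality fails.

*(Q2) Can the reward be Markov on the original states, or the machine be small?*

A: Not in general. Let the environment emit $k$ random bits and then pass to a single state where Bob must repeat them. This goal is learnable. A machine with $m$ states has a deterministic optimal policy that is Markov on the product, and that policy succeeds with probability at most $m2^{-k}$.

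*(Q3) Why does Algorithm 1 enforce default actions?*

A: Let $f=1$ except on one word that is not eventually periodic, where $f=0$. Chains give that word probability zero, so $f$ is learnable. But $\bar f$ is constant, so even a policy that writes the bad word maximizes it.

*(Q4) Why require learnability on every frame?*

A: This is the definition in [22], and some such requirement is needed, since on a chain every goal is learnable. Our state-dependent action sets reduce to the common action set of [22] by duplicating actions.

*(Q5) Why does Theorem 4.5 match values only for controllers?*

A: A policy with unbounded memory can write any word in a one-state environment. Matching all policies would make $f$ a pointwise limit of continuous functions, which "emit 1 infinitely often" is not. We make no claim about maximizers of average reward that use unbounded memory.

## B Proofs

We use two standard facts. First, a policy that keeps private random bits induces the same law as an ordinary policy. Second, by coupling the draws one at a time:

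**(Coupling)** If a procedure adaptively draws at most $m$ transitions, its output laws under $T$ and $T'$ are within $m\|T-T'\|$ in total variation.

Define $K(n,\epsilon)$ as the least integer $K\ge2$ such that, on every frame of size at most $n$,
$$\|T-T'\|\le1/K\quad\Longrightarrow\quad|J^*(E_T)-J^*(E_{T'})|\le\epsilon .$$
Set $K(n,\epsilon)=\infty$ if there is none. Up to renaming there are finitely many frames of each size. By compactness, condition (e) of Theorem 4.1 holds exactly when $K$ is always finite.

### B.1 Two Tools

Let $E\oplus E'$ be the disjoint union of two environments with a new start state. Its actions are copies of the start actions of $E$ (the *left* side) and of $E'$ (the *right* side), with the same labels and transitions.

For a start action $a$, let $E^a$ be $E$ with a new start state whose only action is a copy of $(s_0,a)$. Put $q_a(T)=J^*(E_T^a)$, so that $J^*(E_T)=\max_a q_a(T)$.

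**Lemma B.1.**

1. *If $J^*(E)>J^*(E')+2\epsilon$, every ε-optimal policy of $E\oplus E'$ goes left with probability greater than $1/2$. The same holds with the sides exchanged.*
2. *Every number between two values of $q_a$ equals $J^*(B)$ for some environment $B$.*

*Proof.* (1) The optimal value is $J^*(E)$. A policy that goes left with probability $p$ falls short of it by at least $(1-p)(J^*(E)-J^*(E'))$.

(2) Give $B$ a single start action with label $\ell(s_0,a)$. With probability $\lambda$ it acts as $(s_0,a)$ in a copy of $E_T$, and otherwise as $(s_0,a)$ in a disjoint copy of $E_{T'}$. The agent sees which copy it enters, so $J^*(B)=\lambda q_a(T)+(1-\lambda)q_a(T')$. ∎

**Lemma B.2** (after [8]). *On a frame of size $n$, $\mathrm{poly}(n,G,1/\alpha,\log(1/\delta))$ steps with resets suffice to find $\hat T$ with the following property. With probability at least $1-\delta$, for every policy, the laws of $x_{1:G}$ under $T$ and $\hat T$ are within $\alpha$ in total variation.*

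*Proof.* Let $\beta=\alpha/(4G)$ and $m=\lceil(n+\ln(2n/\delta))/(2\beta^2)\rceil$. Call a pair *known* once it has been sampled $m$ times, and let its row of $\hat T$ be the empirical law of those $m$ samples. The other rows are arbitrary. By Hoeffding's inequality and a union bound over pairs and sets of states, every known row is within $\beta$ of the truth, except with probability $\delta/2$.

When the known rows are this accurate, the $G$-step runs of any policy under $T$ and $\hat T$ can be coupled to agree up to the first choice of an unknown pair, except with probability $G\beta=\alpha/4$.

Before each episode, find the policy that maximizes the probability $\hat p$, under $\hat T$, of choosing an unknown pair within $G$ steps. If $\hat p\le\alpha/2$, stop. The coupling then gives the claim for every policy. Otherwise run that policy for $G$ steps. It samples an unknown pair with true probability at least $\alpha/4$. At most $nm$ episodes can do so. By a Chernoff bound, a budget of $O((nm+\log(1/\delta))/\alpha)$ episodes adds at most $\delta/2$ to the failure probability. ∎

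### B.2 PAC Learning

**Lemma B.3.** $K(n,2\epsilon)\le3N(4n,\epsilon)$.

*Proof.* Let $N=N(4n,\epsilon)$ be finite. Suppose that $\|T-T'\|\le1/(3N)$ and $J^*(E_T)>J^*(E_{T'})+2\epsilon$. The environments $E_T\oplus E_{T'}$ and $E_{T'}\oplus E_T$ share a frame of size at most $4n$, and their transition functions are within $1/(3N)$.

Consider the event that the learner's output goes left with probability greater than $1/2$. By Lemma B.1, it has probability at least $3/4$ in the first environment and at most $1/4$ in the second. By (Coupling), these probabilities differ by at most $1/3$, a contradiction. ∎

**Lemma B.4.**

1. $h_{\bar f}(n,\epsilon)\le K(n+c,\epsilon)$.
2. *For every reward $r$, $K(n,3\epsilon)\le\lceil h_r(n,\epsilon)/\epsilon\rceil$.*

*Proof.* (1) Add to $E$ an absorbing state $\top$ with one action for each label. Let $E_\eta$ have transitions $(1-\eta)T(\cdot\mid s,a)+\eta\delta_\top$ from the original pairs. These environments share a frame of size at most $n+c$. The transitions of $E_\eta$ and $E_0$ are within $\eta$, and $J^*(E_0)=J^*(E)$.

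Let $\eta=1-\gamma>0$. Until it reaches $\top$, a policy of $E_\eta$ acts as some policy $\pi$ of $E$. It reaches $\top$ almost surely. It does so just after emitting a given string $y$ of length $t$ with probability
$$(1-\gamma)\gamma^{t-1}P^\pi_E(x_{1:t}=y).$$
From there it can write any continuation, so the supremum of its conditional score is $\bar f(y)$. Continuations for different strings are chosen separately. Hence
$$J^*(E_{1-\gamma})=V^*_{\bar f,\gamma}(E).$$
If $1-\gamma\le1/K(n+c,\epsilon)$, the left side is within ε of $J^*(E)$.

(2) By (Coupling), $\mathbb E^\pi[r(x_{1:t})]$ changes by at most $t\|T-T'\|$ when $T$ is replaced by $T'$. Summing over $t$ and taking suprema gives
$$|V^*_{r,\gamma}(E_T)-V^*_{r,\gamma}(E_{T'})|\le\|T-T'\|/(1-\gamma).\tag{B.1}$$
Take $\gamma=1-1/h_r(n,\epsilon)$ and apply the triangle inequality. ∎

**Lemma B.5.** *Let $E$ have size at most $n$. Let $H\ge K(2n,\epsilon)\ln(1/\epsilon)$ and $G\ge\max\{H,K(H+n+c,\epsilon)\}$ be integers, and put $U(\pi)=\mathbb E_E^\pi[\bar f(x_{1:G})]$. Then*

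1. $\sup_{\pi\in\Pi_H}J^\pi(E)\ge J^*(E)-2\epsilon$;
2. *$J^\pi(E)\le U(\pi)\le J^\pi(E)+2\epsilon$ for all $\pi\in\Pi_H$.*

*In particular, a policy that maximizes $U$ over $\Pi_H$ to within $\alpha$ is $(4\epsilon+\alpha)$-optimal.*

*Proof.* (1) Add to $E$ a *frozen copy* of itself, which has only the default actions and is never left. After each transition from an original state, replace the next state by its frozen copy with probability $\eta$. The size is at most $2n$, and at $\eta=0$ the optimal value is $J^*(E)$. So at $\eta=1/K(2n,\epsilon)$ it is at least $J^*(E)-\epsilon$.

Any policy of this environment can be imitated in $E$ by tossing the freezing coin privately. Forcing the freeze after step $H$ gives a policy in $\Pi_H$ and changes the law by at most $(1-\eta)^H\le\epsilon$.

(2) The first inequality holds because $\bar f(x_{1:G})\ge f(x)$. For the second, condition on the first $H$ steps and the state they lead to. The conditional law of the whole label sequence is that of a chain $M$: a path of $H$ states that emits the given labels, followed by the frozen copy. Its size is at most $H+n$.

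The numbers $D_t=\mathbb E_M[\bar f(x_{1:t})-f(x)]$ are nonnegative and nonincreasing. Lemma B.4(1) with $\gamma=1-1/G$ gives
$$\epsilon\ \ge\ (1-\gamma)\sum_{t\ge1}\gamma^{t-1}D_t\ \ge\ (1-\gamma^G)D_G\ \ge\ D_G/2 .$$
Averaging over the conditioning proves the claim. ∎

**Proof of Proposition 4.3.** By Lemma B.3, the integers $H$ and $G$ of Algorithm 1 meet the requirements of Lemma B.5.

Couple a policy $\pi$ with its truncation until the first step $t>H$ at which $\pi$ takes a non-default action. The return of the truncation is nonnegative. If $t\le G$, the return of $\pi$ is at most $\gamma^{G-1}-2\gamma^{t-1}<0$. If $t>G$, both receive the same payment and only $\pi$ is charged. So truncation never lowers the expected return, and it raises it if such a step occurs with positive probability.

On $\Pi_H$ the expected return is $\gamma^{G-1}U(\pi)$. Hence a return-maximizing policy has the same law as its truncation, which maximizes $U$ over $\Pi_H$. By Lemma B.5 it is $4\epsilon$-optimal.

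If $\gamma=1-1/G$, then $\gamma^{G-1}\ge1/e>1/3$. So the truncation of a policy whose return is within $\alpha$ of the maximum maximizes $U$ to within $3\alpha$. ∎

**Proof of Theorem 4.1.** Lemma B.3 gives (a)⇒(e). Lemma B.4 gives (e)⇒(c) and (b)⇒(e), and (c)⇒(b) is immediate. Proposition 4.3 gives (a)⇒(d). Two implications remain.

*(e)⇒(a).* Take the least $H$ and $G$ allowed by Lemma B.5, and apply Lemma B.2 with $\alpha=\epsilon$. Output a policy that maximizes $U$ over $\Pi_H$ under $\hat T$. With probability at least $1-\delta$ it maximizes the true $U$ to within $2\epsilon$, and is then $6\epsilon$-optimal.

*(d)⇒(e).* If (e) fails, then some $q=q_a$ is discontinuous. So there are $T_j\to T$ with $q(T_j)\to b'\ne q(T)$. Let $b$ be the midpoint of $b'$ and $q(T)$, and let $\epsilon=|b'-q(T)|/4$. By Lemma B.1 there is an environment $B$ with $J^*(B)=b$. Take a machine and a discount that ε-convey $f$ on the frame of $E^a_T\oplus B$.

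In $E^a_{T'}\oplus B$, let $\Delta(T')$ be the best expected return among policies that go left, minus the best among policies that go right. Both are attained and are continuous in $T'$, because the product with the machine is a finite discounted MDP.

If $q(T')>b+\epsilon$, no policy that goes right is ε-optimal, so none maximizes return and $\Delta(T')>0$. Likewise, $q(T')<b-\epsilon$ implies $\Delta(T')<0$. Thus $\Delta(T)\neq0$, and $\Delta(T_j)$ has the opposite sign for all large $j$. This contradicts continuity. ∎

**Proof of Theorem 4.2.** Lemmas B.4(1) and B.3 give the inequality. If $h_r$ is polynomially bounded, then so is $K$, by Lemma B.4(2). Then $H$, $G$ and the number of steps in the proof of (e)⇒(a) are polynomially bounded too. ∎

**Proof of Corollary 4.4.** The partial sums telescope, so we must show that $\bar f(x_{1:t})\to f(x)$ almost surely. The differences $\bar f(x_{1:t})-f(x)$ are nonnegative and nonincreasing. By Theorem 4.1(c), applied to the chains of the controller, the discounted averages of their expectations tend to zero as $\gamma\to1$. So their limit has expectation zero. ∎

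### B.3 Learning in the Limit

**Proof of Theorem 4.5.** The implication (b)⇒(c) follows from (B.1).

*(a)⇒(c).* We use the Lebesgue–Hausdorff theorem [9, Theorem 24.10]: a real function on a separable metric space is a pointwise limit of continuous functions if the preimage of every open set is $F_\sigma$, that is, a countable union of closed sets. Since $J^*=\max_a q_a$, it is enough to show that $\{q>b\}$ and $\{q<b\}$ are $F_\sigma$ for each $q=q_a$ and each real $b$.

For the first set we may assume $\inf q\le b<\sup q$. For each integer $j\ge1$ with $b+1/j<\sup q$, Lemma B.1 gives an environment $B_j$ of optimal value $b+1/j$. Take a learner with accuracy $1/(4j)$ for the frame of $E_T^a\oplus B_j$. Let $p_{j,m}(T)$ be the probability that its $m$th output goes left with probability greater than $1/2$.

By (Coupling), $p_{j,m}$ is continuous. By Lemma B.1, as $m\to\infty$ it tends to $1$ if $q(T)>b+2/j$, and to $0$ if $q(T)\le b$. Therefore
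$$\{q>b\}=\bigcup_j\bigcup_{m_0}\bigcap_{m\ge m_0}\{p_{j,m}\ge1/2\},$$
which is $F_\sigma$. The set $\{q<b\}$ is handled in the same way, using the values $b-1/j$ and the right side.

*(c) gives a reward.* Choose $[0,1]$-valued functions $v_k$ on environments, continuous on each frame, with $v_k\to J^*$ pointwise. Call $g:\mathcal C^\omega\to[0,1]$ *finitary* if it depends on finitely many labels.

**Claim.** For each $m\ge1$ there are a finitary $g_m$ and a finite convex combination $u_m$ of $v_m,v_{m+1},\dots$ such that
$$\mathbb E_E^\pi[g_m]<u_m(E)+1/m\quad\text{for all }E\text{ of size at most }m\text{ and all }\pi,\tag{B.2}$$
$$\mathbb E_M[g_m]>u_m(M)-1/m\quad\text{for all chains }M\text{ of size at most }m.\tag{B.3}$$

To prove the claim, let $Y$ be the set of pairs $(E,\pi)$ in (B.2) and $Z$ the set of chains in (B.3). The policies of a frame form a countable product of simplices, so $W=Y\sqcup Z$ is compact and metrizable.

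For finitary $g$ and $u\in\mathrm{conv}\{v_k:k\ge m\}$, define
$$\Phi_{g,u}=\begin{cases}\mathbb E_E^\pi[g]-u(E)&\text{on }Y,\\ u(M)-\mathbb E_M[g]&\text{on }Z.\end{cases}$$
These functions are continuous and form a convex set. If the claim fails, this set is disjoint from the open convex set $O=\{\psi\in C(W):\max\psi<1/m\}$.

By the Hahn–Banach and Riesz theorems, some nonzero signed measure $\lambda$ satisfies $\int\psi\,d\lambda\le\int\Phi_{g,u}\,d\lambda$ for all $\psi\in O$ and all $g,u$. Since $O$ is closed under subtracting nonnegative functions, $\lambda$ is nonnegative. After scaling it to a probability measure,
$$\int\Phi_{g,u}\,d\lambda\ge1/m\quad\text{for all }g,u.\tag{B.4}$$

Each point of $W$ determines a law on $\mathcal C^\omega$. The dependence is measurable, because the probability of each finite prefix is continuous. Let $\nu$ be the mixture of these laws under $\lambda$, and let $f_k=\mathbb E_\nu[f\mid x_{1:k}]$, set to zero on prefixes of probability zero. Each $f_k$ is finitary, and $f_k\to f$ in $L^1(\nu)$ by martingale convergence. Also $v_k\to J^*$ in $L^1(\lambda)$ by bounded convergence. Hence
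$$\int\Phi_{f_k,v_k}\,d\lambda\ \longrightarrow\ \int_Y\big(J^\pi(E)-J^*(E)\big)\,d\lambda+\int_Z\big(J^*(M)-\mathbb E_M[f]\big)\,d\lambda .$$
The first integrand is nonpositive. The second is zero, because a chain has only one policy. This contradicts (B.4) and proves the claim.

Now choose $t_1<t_2<\cdots$ so that $g_m$ depends only on $x_{1:t_m}$. Define $r(x_{1:t})=g_m(x)$ for $t_m\le t<t_{m+1}$, and $r=0$ before step $t_1$. Since $u_m\to J^*$ pointwise, (B.2) gives
$$\limsup_{t\to\infty}\ \sup_\pi\mathbb E_E^\pi[r(x_{1:t})]\le J^*(E)\quad\text{for every }E.\tag{B.5}$$
Together, (B.2) and (B.3) give $\mathbb E_M[r(x_{1:t})]\to\mathbb E_M[f]$ for every chain. Taking finite mixtures,
$$\mathbb E_E^\pi[r(x_{1:t})]\to J^\pi(E)\quad\text{for every }E\text{ and every controller }\pi.\tag{B.6}$$
This proves the last sentence of the theorem. From here on, assume that controllers suffice.

*(c)⇒(b).* By (B.5), $\limsup_{\gamma\to1}V^*_{r,\gamma}(E)\le J^*(E)$. By (B.6), the limit inferior is at least $J^\pi(E)$ for every controller, and hence at least $J^*(E)$.

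*(b)⇒(a).* List the controllers of the frame as $\pi_1,\pi_2,\dots$. In stage $k\ge2$, put $\gamma_k=1-1/k$ and apply Lemma B.2 with $G=k^2$, $\alpha=1/k$ and $\delta=2^{-k}$. Call the estimated environment $\hat E_k$. Until the next stage ends, output the controller of least index $i\le k$ that passes the test
$$V^{\pi_i}_{r,\gamma_k}(\hat E_k)\ge V^*_{r,\gamma_k}(\hat E_k)-\epsilon/2,$$
or $\pi_1$ if none does.

By the Borel–Cantelli lemma, almost surely, for all large $k$, every estimated value is within $1/k+e^{-k}$ of the true one. So for each fixed $i$, the two sides of the test converge to $J^{\pi_i}(E)$ and $J^*(E)-\epsilon/2$.

Some controller $\pi_{i_0}$ is $\epsilon/4$-optimal, and it eventually always passes. Each of the finitely many earlier controllers that is not ε-optimal eventually always fails. Thus, almost surely, all but finitely many outputs are ε-optimal. ∎

### B.4 Distributional Goals and the Example

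**Proof of Theorem 4.6.** Suppose the condition holds. Lemma B.2 applies unchanged with a known start distribution. With $\alpha=\epsilon/(1+2k\max|R|)$, it estimates the expectation of $R$ to within ε for all policies. A maximizer of the estimate over $\Pi_H$ is then $5\epsilon$-optimal.

Conversely, let $F$ be PAC-learnable with Lipschitz constant $L$.

*Step 1: $J^*$ is continuous on every frame.* Form a frame with $d$ copies of the given one. It starts, with the given start distribution, in a separate layer of states, where action $(a,i)$ acts as action $a$ of copy $i$. Let a learner on this frame be ε-optimal with probability at least $3/4$ after $N$ samples, and let $\|T-T'\|\le1/(5N)$. Let $E_0$ use $T'$ in every copy. Let $E_i$ use $T$ in copy $i$ and $T'$ elsewhere.

Let $p_i$ be the probability that the output policy enters copy $i$. In $E_0$, some $i$ has $\mathbb E[p_i]\le1/d$, so $p_i\le2/d$ with probability at least $1/2$. By (Coupling), this event has probability at least $3/10>1/4$ in $E_i$. Hence some policy $\pi$ with $p_i\le2/d$ is ε-optimal in $E_i$.

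The laws of $\pi$ in $E_i$ and $E_0$ are within $2/d$, and the latter is the law of a policy of $E_{T'}$. Therefore
$$J^*(E_T)-\epsilon\le J^*(E_i)-\epsilon\le J^\pi(E_i)\le J^*(E_{T'})+2L/d .$$
Since $T$ and $T'$ can be exchanged, and ε and $d$ are arbitrary, $J^*$ is continuous.

*Step 2: condition 1.* Use the frozen copy from the proof of Lemma B.5(1). By Step 1, for small $\eta>0$, freezing lowers the optimal value by at most $\epsilon/3$, uniformly in $T$. Choose $H\ge1$ with $L(1-\eta)^H\le\epsilon/3$.

*Step 3: condition 2.* The pairs $(T,\pi)$ with $\pi\in\Pi_H$ form a compact space. Each law $P_{E_T}^\pi$ is that of a chain on one fixed state set, consisting of the state–action histories of length at most $H$ and the frozen copy. The transitions and the start distribution of this chain are continuous in $(T,\pi)$. Its value is continuous in the transitions by Step 1, and $L$-Lipschitz in the start distribution. So $F(P^\pi_{E_T})$ is continuous in $(T,\pi)$.

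The map $(T,\pi)\mapsto P^\pi_{E_T}$ is weakly continuous, and hence is a quotient map onto its compact image. Thus $F$ is weakly continuous on that image. By the Stone–Weierstrass theorem, $F$ is within ε there of a polynomial in the probabilities of finitely many prefixes.

Let $k$ bound the degree of the polynomial and $G$ the lengths of the prefixes. A monomial $\prod_jP(x\text{ begins with }y_j)$ is the probability that, for each $j$, the $j$th of $k$ independent runs begins with $y_j$. Let $R$ be the corresponding linear combination of indicators. ∎

**Proof of Proposition 5.1.** We use a theorem of Norris, Peres and Zhai [13]: in a Markov chain with $n$ states, the probability that a given state is first visited at time exactly $t$ is at most $n/t$.

Here $\bar f(y)=1$ if $y$ has no forbidden prefix, and $\bar f(y)=0$ otherwise. Fix $E$ of size at most $n$, a policy $\pi$ and an integer $j\ge1$. Let $\pi'$ follow $\pi$, except that it switches to default actions if the first $j$ labels are all 0.

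If they are not all 0, a forbidden prefix has length less than $2j$, so $f(x)=\bar f(x_{1:2j})$. If they are all 0, failure requires that the first 1 come after $k\ge j$ zeros, and that the default chain first leave the states labeled 1 exactly $k$ steps later. Merge all other states into one. By the strong Markov property and [13], failure has conditional probability at most $n/j$. Thus
$$\mathbb E_E^\pi[\bar f(x_{1:2j})]\le J^{\pi'}(E)+n/j .$$
The steps before $2j$ have total discounted weight at most $2j(1-\gamma)$, and $\bar f$ is nonincreasing along trajectories. Hence
$$J^*(E)\le V^*_{\bar f,\gamma}(E)\le J^*(E)+n/j+2j(1-\gamma).$$
Taking $j=\lceil2n/\epsilon\rceil$ and $1-\gamma\le\epsilon/(4j)$ gives $h_{\bar f}(n,\epsilon)=O(n/\epsilon^2)$. Theorem 4.2 then gives polynomial sample complexity.

For the lower bound, the chains that emit $0^\omega$ and $0^k1^k2^\omega$ have size at most $2k+1$ and goal values $1$ and $0$. Their discounted values under any reward differ by at most $\gamma^k$. Accuracy $1/4$ therefore requires $\gamma^k\ge1/2$, which forces $1/(1-\gamma)\ge k$. ∎
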